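\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Learning Noisy Halfspaces and Rules-First Classifiers\\ by Screening Out the Exceptions}
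\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a linear classifier of norm $B$ in $\reals^d$ has unit margin on all but a few examples, whose labels are arbitrary. Known polynomial-time learners lose a factor of $B$ or of $d$ in the error, up to logarithmic factors. For $n=\max\{B,d\}$, we give a polynomial-time learner that loses only $n/\exp((\ln n)^{1/5})$, under every distribution. More generally, in a super-polylogarithmic range of $L$, saving a factor $L$ costs time quasi-polynomial in $L$, where earlier algorithms need exponential time. The result improves the approximation ratio for halfspaces with bounded integer weights on the Boolean cube, and the noise tolerance for well-conditioned distributions in any dimension. It also shows that rules-first classifiers with $k$ rules, whose linear part uses $B$ given features, can be learned efficiently from $kB/\exp((\ln B)^{1/5})+\poly(B)$ examples, up to logarithmic factors. The proof shows that the harmful examples have few approximate profiles under a Green's function of the data, so that a short formula vanishes on almost all of them.
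\end{abstract}

\section{Introduction}
A linear classifier that fits most of a data set will usually have exceptions. A checklist of symptoms, for instance, may diagnose nearly every patient correctly and yet be confidently wrong about a rare condition. Such cases are costly for learning algorithms. If the classifier has norm $B$, an exception can have a score $B$ times the margin. A $1/B$ fraction of the data can then cancel all the evidence that the rest provides to a linear statistic.

\citet{cohen2019} study exceptions that are flagged by $k$ unknown features, called rules. They show that about $k+B^2$ examples suffice for learning, and they give an efficient greedy algorithm that uses about $kB+B^2$. The factor $B$ arises because their algorithm must collect rules until the unflagged exceptions are rarer than $1/B$. They argue that this is close to optimal for efficient algorithms, since no efficient learner for large-margin halfspaces is known to tolerate a noise rate above $\poly\log(B)/B$. The other classical approach, which looks for a subsample without exceptions, tolerates a rate of about $\log(d)/d$ in dimension $d$ \citep{kearns1993}.

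Are these rates the limit of efficient learning? We show that they are not. For $d\le B$, and in particular at $d=B$ where the two rates meet, we tolerate noise of rate $\Omega(\exp((\ln B)^{1/5})/B)$ in polynomial time, for every distribution. The same holds in any dimension when the $(B+1)$st eigenvalue of the second moment matrix is at most $\exp(-\sqrt{\ln B})/B$. For comparison, this eigenvalue is always below $1/B$.

Our approach is to construct auxiliary rules for the exceptions. We show that there is a short formula in quadratic threshold tests which vanishes on almost all the harmful exceptions and equals $1$ on most of the data. Weighting the examples by its square restores the evidence that the exceptions had cancelled. The formula depends on the unknown classifier, but its terms come from a list of polynomial size that is computed without the labels. One can therefore find a weak hypothesis by searching this list.

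The result falls short of a complete answer in two ways. The saving exceeds every power of $\log B$, but it is not a power of $B$. Also, when $d$ is much larger than $B$ we need a condition on the spectrum. We return to both points in Section~\ref{sec:limits}, and discuss earlier work in Section~\ref{sec:related}.

\section{Preliminaries}
We first fix notation. Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $\ball^d$ is the unit ball of $\reals^d$. For a distribution $\DD$ on $\ball^d\times\{\pm1\}$, let $\sigma_1(\DD)\ge\sigma_2(\DD)\ge\cdots$ be the eigenvalues of $\E[\xx\xx^\top]$, followed by zeros. Their sum is at most $1$.

\paragraph{Errors and Exceptions:}
The error of a classifier $h$ is $\Err_\DD(h)=\Pr(h(\xx)\ne y)$. An example $(\xx,y)$ is an \emph{exception} to $\ww$ if $y\inner{\ww,\xx}<1$. For an integer $B$, let
\[
\opt_B(\DD)=\inf_{\|\ww\|\le B}\ \Pr_{(\xx,y)\sim\DD}\big(y\inner{\ww,\xx}<1\big).
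\]
Running times count real arithmetic operations, and we treat eigendecomposition as a polynomial-time operation.

\paragraph{Standard Facts:}
If $Z$ is a sum of independent indicators and $t\ge6\,\E Z$, then $\Pr(Z\ge t)\le2^{-t}$ \citep{mitzenmacher2005}. We also use three facts about VC dimension \citep[see][]{shalev2014}. Quadratic threshold functions on $\reals^d$ have VC dimension $O(d^2)$. Applying a fixed Boolean function to $q\ge2$ members of a class of dimension $V$ gives a class of dimension $O(Vq\log q)$. Finally, with probability $0.99$, a sample of size $O(V/\epsilon^2)$ estimates all the errors in a class of dimension $V$ to within $\epsilon$.

\section{The Noisy Halfspace Learning Problem}
We consider two learning problems. In both, the learner may output any efficiently computable classifier.

\begin{definition}
A learner has \emph{approximation ratio} $\alpha$ if, given $B$, $\epsilon$ and i.i.d.\ examples from $\DD$, it outputs with probability at least $0.9$ a classifier $h$ with $\Err_\DD(h)\le\alpha\cdot\opt_B(\DD)+\epsilon$.
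\end{definition}

\begin{definition}[\citealp{cohen2019}]
A distribution is \emph{$(k,B)$-realizable} if there are at most $k$ rule features and a vector $\ww$ of norm at most $B$ such that, almost surely, $y=1$ when some rule feature is positive, and $y\inner{\ww,\xx}\ge1$ otherwise.
\end{definition}

Write $\Lambda(n)=\exp((\ln n)^{1/5})$. Our contributions are the following.
\begin{itemize}
\item We prove a structural theorem: at noise rate $L/B$, under a condition on $\sigma_{B+1}$, the labels correlate with a member of an explicit list of functions (Theorem~\ref{thm:structure}).
\item We derive a learner with ratio $B/L$ whose running time is polynomial up to a factor $\exp(O(\ln^5L))$ (Theorem~\ref{thm:main}). In polynomial time this gives ratio $n/\Lambda(n)$, where $n=\max\{B,d\}$, for all distributions (Corollary~\ref{cor:dim}).
\item For well-conditioned distributions in any dimension, we tolerate noise of rate $\Lambda(B)^{1/4}/B$ (Corollary~\ref{cor:cond}).
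\item We reduce the term $kB$ in the sample complexity of efficient rules-first learning to $kB/\Lambda(B)$, when the linear part uses $B$ given features (Corollary~\ref{cor:rules}).
\end{itemize}

\section{Structure of the Exceptions}
\label{sec:structure}
In this section we work with a distribution $\nu$ on $m$ examples. Fix integers $B,L$ such that
\begin{equation}\label{eq:range}
B\ge C_0,\qquad \ln^2B\le L\le\exp\big((\ln B)^{1/3}/C_0\big),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. In particular, $L$ is large. Set
\begin{gather*}
\eta=L/B,\qquad r=LB,\qquad J=\lceil5\log_2L\rceil,\qquad N=2^J,\\
D=12(J+2),\qquad R=6J+1,\qquad M=(2N2^D)^J,\qquad \Delta=M^{30}.
\end{gather*}
Then $\eta r=L^2$, $L^5\le N<2L^5$ and $\ln M=\Theta(\ln^2L)$. By \eqref{eq:range},
\begin{equation}\label{eq:sizes}
L^{15}\le M,\qquad \Delta\le e^L,\qquad 10N\Delta^R\le B.
\end{equation}

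\begin{theorem}\label{thm:structure}
There is a randomized algorithm that, given $\nu$, lists functions $\phi:\ball^d\to[0,1]$, called \emph{gates}, in time $\poly(m,d,B)\exp(O(\ln^5L))$. Suppose that $\sigma_{B+1}(\nu)\le1/(BM^8)$, and that the exceptions to some $\ww$ with $\|\ww\|\le B$ have mass at most $\eta$. Then, with probability at least $0.8$, some gate satisfies
\[
\big\|\E_\nu[\,y\,\phi(\xx)\,\xx\,]\big\|\ge B^{-3}.
\]
\end{theorem}

We describe the gates first. We then show that if no gate succeeds, the harmful exceptions have few profiles, and that these profiles can be screened out. We refer to an example by its feature vector; distinct examples may have the same vector.

\subsection{The Gates}
\paragraph{Trimming:}
Let $P$ be the orthogonal projection onto the top $B$ eigenvectors of $\E_\nu[\xx\xx^\top]$, with $P=I$ if $d\le B$. For a set $X$ of examples, define
\[
\Sigma_X=\E_\nu\big[\one_X\,P\xx\xx^\top P\big],\qquad
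\Pi(\pp,\xx)=(P\pp)^\top(\Sigma_X+B^{-2}I)^{-1}P\xx .
\]
Start with all the examples in $X$. While some $\pp\in X$ has $\Pi(\pp,\pp)>r$, remove it and update $\Pi$. From now on $X$ and $\Pi$ denote the final values. All integrals are over $X$, with respect to $\nu$ and without renormalization. We identify kernels with their integral operators.

\begin{lemma}\label{lem:trim}
The set $X$ consists of exactly the examples with $\Pi(\xx,\xx)\le r$, and $\nu(X)\ge3/4$. For $\pp,\xx\in X$ we have $|\Pi(\pp,\xx)|\le r$ and $\int\Pi(\pp,\cdot)^2\le r$. If $v=\inner{\ww,\cdot}$ with $\|\ww\|\le B$, then
\[
\|v-\Pi v\|_{L_2(X)}\le1+B\sqrt{\sigma_{B+1}(\nu)}.
\]
\end{lemma}
\begin{proof}
Removals can only increase $\Pi(\xx,\xx)$, which proves the first claim. Removing an example $\pp$ of mass $a$ multiplies $\det(I+B^2\Sigma_X)$ by $1-a\Pi(\pp,\pp)\le e^{-ar}$. This determinant starts at no more than $(1+B^2)^B$ and is always at least $1$. The removed mass is therefore at most $\ln(1+B^2)/L\le1/4$.

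The bound on $|\Pi|$ is the Cauchy--Schwarz inequality. Also $\int\Pi(\pp,\cdot)^2\le\Pi(\pp,\pp)$, because $\Sigma_X\preceq\Sigma_X+B^{-2}I$.

For the last claim, let $v_1(\xx)=\inner{\ww,P\xx}$. Then
\[
(v_1-\Pi v_1)(\xx)=B^{-2}\inner{(\Sigma_X+B^{-2}I)^{-1}\ww,\,P\xx},
\]
whose squared norm is at most $B^{-2}\|\ww\|^2\le1$. The function $v-v_1$ has norm at most $B\sqrt{\sigma_{B+1}(\nu)}$, and $0\preceq\Pi\preceq I$ as an operator on $L_2(X)$. The claim follows.
\end{proof}

\paragraph{The Green's Function:}
Let $K(\pp,\xx)=\Pi(\pp,\xx)^2/r$. This kernel is symmetric and non-negative, and $\int K(\pp,\cdot)\le1$ for $\pp\in X$. Let $K^j$ be the kernel of its $j$th operator power, and let
\[
G=\sum_{j\ge1}2^{-j}K^j .
\]
Then $G$ is symmetric and non-negative, and for $\cc,\pp\in X$ and $j\ge1$,
\begin{equation}\label{eq:green}
\int G(\cc,\cdot)\le1,\qquad \int K^j(\pp,\cdot)\,G(\cc,\cdot)\le2^j\,G(\cc,\pp).
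\end{equation}
We can compute $G$ by solving the linear system $G=(K+GK)/2$. The same identity extends $G(\cc,\cdot)$ to a quadratic form on $\reals^d$.

\paragraph{The List:}
Draw $4L^3B$ examples independently from $\nu$, and call those that lie in $X$ \emph{centers}. A \emph{test} with center $\cc$ is a function
\[
\xx\mapsto\one\big[G(\cc,\xx)\ge r\Delta^{-i}\big],\qquad i\in\{1,\dots,R\}.
\]
For $\pp\in X$, let $\Near(\pp)$ be the set of centers $\cc$ with $G(\cc,\pp)\ge r\Delta^{-R}$. A product of at most $DJ$ tests is \emph{local} if it is empty, or if all its centers lie in a single set $\Near(\pp)$ of size at most $\Delta^{R+2}$. The gates are
\begin{enumerate}
\item[(i)] the constant function $1$;
\item[(ii)] $\one[\Pi(\xx,\xx)\le r]\cdot|\Pi(\pp,\xx)|/r$, for each $\pp\in X$;
\item[(iii)] $\one[\Pi(\xx,\xx)\le r]\cdot\psi(\xx)\psi'(\xx)$, for each pair of local products $\psi,\psi'$.
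\end{enumerate}
There are at most $m(R\Delta^{R+2}+1)^{DJ}=m\exp(O(\ln^5L))$ local products. This gives the running time in Theorem~\ref{thm:structure}.

\subsection{Harmful Exceptions Have Few Profiles}
Assume the hypotheses of Theorem~\ref{thm:structure}, and let $v=\inner{\ww,\cdot}$. Let $\EE$ be the set of exceptions in $X$, so that $\nu(\EE)\le\eta$, and let $T$ be the set of centers in $\EE$. The \emph{profile} of $\xx$ is the vector $(G(\cc,\xx))_{\cc\in T}$. We say that $\xx,\pp\in X$ are \emph{$i$-close} if
\[
\Delta^{-i}G(\cc,\pp)\le G(\cc,\xx)\le\Delta^{i}G(\cc,\pp)\qquad\text{for all }\cc\in T.
\]
This relation is symmetric, and the indices add along a chain.

\begin{lemma}\label{lem:profiles}
With probability at least $0.8$ over the centers, $|T|\le N$ and there is a set $O\subseteq\EE$ with $|O|\le N$ such that the following hold.
\begin{enumerate}
\item[(a)] Every $\oo\in O$ has $|\Near(\oo)|\le\Delta^{R+2}$, and $G(\cc,\oo)\ge r/\Delta$ for some $\cc\in T$.
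\item[(b)] Let $\UU$ be the set of examples in $X$ that are $3$-close to a member of $O$. If $|\int yv\phi|\le B^{-2}$ for every gate $\phi$ of type (ii), then
\[
\int_{\EE\setminus\UU}|v|\le4M^{-3}.
\]
\end{enumerate}
\end{lemma}

The point of the lemma is that $N$ is polynomial in $L$, while the residual $4M^{-3}$ is super-polynomially small.

\begin{proof}
\emph{Step 1: the core.}
For $f\ge0$, define $(Af)(\pp)=2\int_\EE|\Pi(\pp,\cdot)|\,f$. The \emph{core} is the set $\CC=\{\pp\in\EE:(A1)(\pp)\ge1/L\}$. For $\pp\in\CC$, let
\[
\Gamma(\pp)=\{\xx\in\EE:|\Pi(\pp,\xx)|\ge r/(4L^3)\}.
\]
The exceptions outside $\Gamma(\pp)$ contribute at most $2\eta r/(4L^3)=1/(2L)$ to $(A1)(\pp)$. Since $|\Pi|\le r$,
\begin{equation}\label{eq:nbrs}
\nu(\Gamma(\pp))\ge\frac1{4Lr},\qquad K(\pp,\xx)\ge\frac r{16L^6}\quad\text{for }\xx\in\Gamma(\pp).
\end{equation}
None of these objects depends on the centers.

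Call $\pp\in\CC$ \emph{served} if $\Gamma(\pp)$ contains a center and $|\Near(\pp)|\le\Delta^{R+2}$. By \eqref{eq:nbrs}, the first requirement fails with probability at most $e^{-L}\le1/\Delta$. By \eqref{eq:green} and Markov's inequality, $\E|\Near(\pp)|\le4L^3B\cdot\Delta^R/r=4L^2\Delta^R$, so the second also fails with probability at most $1/\Delta$. Moreover, $\E|T|\le4L^4$. Hence, with probability at least $0.8$, we have $|T|\le40L^4\le N$ and the unserved part of $\CC$ has mass at most $20\eta/\Delta$. Fix such centers.

\emph{Step 2: profiles rarely change along $K$.}
For fixed $\pp$ and $\cc$, the second inequality in \eqref{eq:green} gives
\[
\int K^j(\pp,\xx)\,\one[G(\cc,\xx)>\Delta G(\cc,\pp)]\,d\nu(\xx)\le2^j/\Delta.
\]
This also holds if $G(\cc,\pp)=0$, since the left side is then zero. Sum over $\cc\in T$, integrate over $\pp\in\EE$, and use the symmetry of $K^j$ for the reverse inequality. We get
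\begin{equation}\label{eq:discord}
\iint_{\EE\times\EE}K^j(\pp,\xx)\,\one[\pp,\xx\text{ are not $1$-close}]\le2^{j+1}N\eta/\Delta.
\end{equation}

\emph{Step 3: representatives.}
Let $\Gamma'(\pp)$ be the set of members of $\Gamma(\pp)$ that are $1$-close to $\pp$. Call $\pp\in\CC$ \emph{regular} if it is served and $\nu(\Gamma'(\pp))\ge1/(8Lr)$. If this last inequality fails, then by \eqref{eq:nbrs} the inner integral in \eqref{eq:discord}, for $j=1$, is at least $1/(128L^7)$ at $\pp$. Therefore
\begin{equation}\label{eq:irregular}
\nu(\{\pp\in\CC:\pp\text{ is not regular}\})\le(20+512L^7N)\,\eta/\Delta\le M\eta/\Delta.
\end{equation}
Let $O$ be a maximal set of regular examples whose sets $\Gamma'$ are pairwise disjoint. These sets lie in $\EE$, so $|O|\le8Lr\eta=8L^3\le N$. By maximality, every regular example is $2$-close to a member of $O$. Each $\oo\in O$ is served, and a center $\cc\in\Gamma(\oo)$ lies in $T$ and has $G(\cc,\oo)\ge K(\cc,\oo)/2\ge r/\Delta$. This proves (a).

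\emph{Step 4: large scores come from the core.}
Assume the hypothesis of (b). Pointwise, $|v|\le yv+2|v|\one_\EE$. Hence, for every $\pp\in X$,
\[
|(\Pi v)(\pp)|\le\int|\Pi(\pp,\cdot)|\,|v|\le rB^{-2}+(A|v|)(\pp)\le1+(A|v|)(\pp).
\]
So $|v|\le A|v|+\xi$, where $\xi=1+|v-\Pi v|$. By Lemma~\ref{lem:trim}, the Cauchy--Schwarz inequality and \eqref{eq:sizes},
\begin{equation}\label{eq:xi}
\int_\EE\xi\le\eta+\sqrt\eta\,\big(1+B\sqrt{\sigma_{B+1}(\nu)}\big)\le2\sqrt{L/B}+\sqrt L\,M^{-4}\le M^{-3}.
\end{equation}
Let $A_0f=A(\one_{\EE\setminus\CC}f)$. By the symmetry of $\Pi$ and the definition of the core,
\[
\int_\EE A_0f=\int_{\EE\setminus\CC}f\cdot A1\le\frac1L\int_\EE f\qquad\text{for }f\ge0.
\]
Since $|v|\le B$, we have $|v|\le A_0|v|+\xi+B\,A\one_\CC$. Let $s=O(\ln L)$ be the least integer with $L^{s-1}\ge M^3$. Iterating $s$ times, and using $A_0f\le Af$, gives
\[
|v|\le A_0^s|v|+\sum_{j=0}^{s-1}A_0^j\xi+B\sum_{j=1}^{s}A^j\one_\CC.
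\]
The first term has integral at most $L^{-s}\eta B\le M^{-3}$ over $\EE$, and the second has integral at most $2M^{-3}$. It remains to show that the third has integral at most $M^{-3}$ over $\EE\setminus\UU$.

\emph{Step 5: paths that leave $\UU$.}
For $1\le j\le s$,
\[
\int_{\EE\setminus\UU}A^j\one_\CC=2^j\int_{\EE^{j+1}}\one[\pp_0\notin\UU,\ \pp_j\in\CC]\prod_{i=1}^j|\Pi(\pp_{i-1},\pp_i)|.
\]
If $\pp_j$ is regular and $1$-close to $\pp_0$, then $\pp_0\in\UU$. So only two kinds of paths contribute.

The paths in which $\pp_j$ is not regular contribute at most $(2r\eta)^jM\eta/\Delta=(2L^2)^jM\eta/\Delta$, by \eqref{eq:irregular}.

For the paths whose ends are not $1$-close, use the Cauchy--Schwarz inequality, the identity $\Pi(\pp,\xx)^2=rK(\pp,\xx)$, and \eqref{eq:discord}. They contribute at most
\[
2^j\big(\eta^{j+1}\big)^{1/2}\big(r^j\,2^{j+1}N\eta/\Delta\big)^{1/2}\le(4L)^j\,\eta\sqrt{N/\Delta}.
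\]
Now $(4L)^j\le(2L^2)^j\le L^{3s}\le L^6M^9\le M^{10}$ and $\Delta=M^{30}$. The two contributions therefore total at most $2\eta M^{-4}$. Summing over $j$ and multiplying by $B$ gives at most $2LsM^{-4}\le M^{-3}$.
\end{proof}

\subsection{Screening Out Few Profiles}
We next build a short formula that vanishes exactly on all of $\UU$. It uses tests at $J$ levels. For each $\oo\in O$ there will be a level at which every example close to $\oo$ passes at least one test, and can pass only tests from a short list that depends on $\oo$ alone.

\begin{lemma}\label{lem:screen}
Let $T,O,\UU$ be as in Lemma~\ref{lem:profiles}. There is a sum $W$ of at most $M$ local products, with signs $\pm1$, such that $W=0$ on $\UU$, and $W(\xx)=1$ whenever $G(\cc,\xx)<r\Delta^{-R}$ for all $\cc\in T$.
\end{lemma}
\begin{proof}
For $0\le j\le J$ let $R_j=1+6(J-j)$, so that $R_0=R$ and $R_J=1$. For $\oo\in O$ let
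\[
V_j(\oo)=\{\cc\in T:G(\cc,\oo)\ge r\Delta^{-R_j}\}.
\]
These sets shrink as $j$ grows. We have $|V_0(\oo)|\le N$, and $|V_J(\oo)|\ge1=N2^{-J}$ by Lemma~\ref{lem:profiles}(a). Define the \emph{level} of $\oo$ to be the least $j\ge1$ with $|V_j(\oo)|\ge N2^{-j}$. For this $j$ we also have $|V_{j-1}(\oo)|\le2N2^{-j}$.

For $1\le j\le J$, let $T_j$ contain each member of $T$ independently with probability $\min\{1,(J+2)2^j/N\}$. Let $\oo$ have level $j$. Then $T_j$ misses $V_j(\oo)$ with probability at most $e^{-(J+2)}\le1/(4N)$. The size of $T_j\cap V_{j-1}(\oo)$ has mean at most $2(J+2)$, so it exceeds $D$ with probability at most $2^{-D}\le1/(4N)$. Since $|O|\le N$, we can fix the sets $T_j$ so that
\begin{equation}\label{eq:lists}
T_j\cap V_j(\oo)\ne\emptyset,\qquad|T_j\cap V_{j-1}(\oo)|\le D\qquad\text{for every $j$ and every $\oo$ of level $j$}.
\end{equation}

Let $\mathcal F_j$ consist of the empty set and of all subsets of the sets $T_j\cap V_{j-1}(\oo)$, for $\oo$ of level $j$. Then $|\mathcal F_j|\le2N2^D$. Define
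\[
W_j(\xx)=\sum_{Y\in\mathcal F_j}(-1)^{|Y|}\prod_{\cc\in Y}\one\big[G(\cc,\xx)\ge r\Delta^{-R_j-3}\big].
\]
Suppose that $\xx$ is $3$-close to $\oo\in O$, and let $H_j$ be the set of $\cc\in T_j$ with $G(\cc,\xx)\ge r\Delta^{-R_j-3}$. Since $R_j+6=R_{j-1}$,
\begin{equation}\label{eq:sandwich}
T_j\cap V_j(\oo)\subseteq H_j\subseteq T_j\cap V_{j-1}(\oo)\qquad\text{for }1\le j\le J.
\end{equation}
When $j$ is the level of $\oo$, the set $H_j$ is non-empty by \eqref{eq:lists}, and all its subsets are in $\mathcal F_j$. Hence $W_j(\xx)=\sum_{Y\subseteq H_j}(-1)^{|Y|}=0$. It follows that $\prod_jW_j$ vanishes on $\UU$.

Expand $\prod_jW_j$ into at most $M$ signed products of at most $DJ$ tests. Let $W$ be the sum of the empty product and of the non-empty terms whose centers all lie in $V_0(\oo)$ for a single $\oo\in O$. These terms are local, since $V_0(\oo)\subseteq\Near(\oo)$ and $|\Near(\oo)|\le\Delta^{R+2}$. By \eqref{eq:sandwich}, each discarded term vanishes on $\UU$, so $W=0$ on $\UU$. Finally, if $G(\cc,\xx)<r\Delta^{-R}$ for all $\cc\in T$, then only the empty product is non-zero at $\xx$.
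\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Condition on the event in Lemma~\ref{lem:profiles}, and suppose that no gate satisfies the conclusion. Since $\|\ww\|\le B$, we then have $|\int yv\phi|\le B^{-2}$ for all gates of types (ii) and (iii). Take $W$ from Lemma~\ref{lem:screen}. On $X$, the function $W^2$ is a signed sum of at most $M^2$ gates of type (iii). Thus
\[
\int yvW^2\le M^2B^{-2}<\tfrac12 .
\]
We now bound the same integral from below. By \eqref{eq:green} and Markov's inequality, $W=1$ on all of $X$ except for a set of mass at most $N\Delta^R/r\le1/10$. Outside $\EE$ we have $yv\ge1$. On $\EE\cap\UU$ we have $W=0$, and everywhere $|W|\le M$. By Lemma~\ref{lem:trim} and Lemma~\ref{lem:profiles}(b),
\[
\int yvW^2\ge\frac34-\frac1{10}-\eta-M^2\int_{\EE\setminus\UU}|v|\ \ge\ \frac{13}{20}-\eta-\frac4M\ >\ \frac12 .
\]
This is a contradiction.
\end{proof}

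\section{Efficient Algorithms}
Theorem~\ref{thm:structure} provides a weak learner. We boost it to a learner with a small approximation ratio, and then apply the result to halfspaces and to rules-first classifiers.

\subsection{An Efficient Screening Algorithm}
The algorithm \emph{BoostScreen} is given in Figure~\ref{fig:algo}. Its weights are those of MadaBoost \citep{domingo2000}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Input:} examples $(\xx_i,y_i)_{i\le m}$, integers $B,L$, and $\beta\in(0,1)$.\\
Set $F=0$ and $\mu=B^{-3}$, and repeat the following steps.
\begin{enumerate}
\item Let $\omega_i=\min\{1,e^{-y_iF(\xx_i)}\}$ and $\bar\omega=\frac1m\sum_i\omega_i$. If $\bar\omega<\beta$, return $\sign(F)$.
\item Let $\nu$ be proportional to $\omega$. List the gates of $\nu$ in $O(\log(B/\beta))$ independent trials. If no gate has $\|\E_\nu[y\phi(\xx)\xx]\|\ge\mu$, return $\sign(F)$.
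\item For such a gate $\phi$, let $\mathbf u$ be the unit vector along $\E_\nu[y\phi(\xx)\xx]$. Choose $\theta\in[-1,1]$ so that $h(\xx)=\sign(\phi(\xx)\inner{\mathbf u,\xx}-\theta)$ maximizes $\E_\nu[yh]$.
\item Replace $F$ by $F+\mu h/2$.
\end{enumerate}
\end{minipage}}
\caption{The \emph{BoostScreen} Algorithm}\label{fig:algo}
\end{figure}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $B,L$ satisfy \eqref{eq:range}, let $\epsilon\in(0,1)$, and let $\DD$ be a distribution on $\ball^d\times\{\pm1\}$ with
\begin{equation}\label{eq:spectral}
\sigma_{B+1}(\DD)\le\frac{\epsilon}{B}\exp(-C\ln^2L).
\end{equation}
Given $\poly(B,d,1/\epsilon)$ examples, BoostScreen with $\beta=\epsilon/3$ runs in time $\poly(B,d,1/\epsilon)\exp(C\ln^5L)$. With probability at least $0.9$, its output has error at most
\[
\frac BL\,\opt_B(\DD)+\epsilon .
\]
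\end{theorem}

Condition \eqref{eq:spectral} holds for every distribution when $d\le B$. We prove the theorem by first bounding the training error.

\begin{lemma}\label{lem:boost}
BoostScreen makes at most $4B^6/\beta$ updates, and its output lies in a fixed class of VC dimension $\poly(B,d,1/\beta)$. Suppose that the empirical distribution has $\sigma_{B+1}\le\beta/(BM^8)$, and that a fraction $\hat\eta$ of the sample are exceptions to some $\ww$ with $\|\ww\|\le B$. Then, with probability at least $0.99$, the training error is at most $\max\{\beta,\hat\eta B/L\}$.
\end{lemma}
\begin{proof}
For $g\in[-1,1]$ and $\theta$ uniform in $[-1,1]$ we have $\E_\theta\,\sign(g-\theta)=g$. Hence Step 3 finds $h$ with $\E_\nu[yh]\ge\mu$.

Let $\omega(z)=\min\{1,e^{-z}\}$ and $\varphi(z)=\int_z^\infty\omega$. For $|a|\le1/2$ we have $|\omega(z+a)-\omega(z)|\le2|a|\omega(z)$, and therefore
\[
\varphi(z+a)\le\varphi(z)-a\omega(z)+a^2\omega(z).
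\]
So each update decreases $\frac1m\sum_i\varphi(y_iF(\xx_i))$ by at least $\bar\omega\mu^2/4\ge\beta\mu^2/4$. This quantity starts at $1$ and is non-negative, which bounds the number of updates.

Each $h$ is given by one of a constant number of Boolean formulas, applied to $O(DJ)$ quadratic threshold functions. The output is a majority vote of at most $4B^6/\beta$ such functions. This bounds the VC dimension.

A misclassified example has weight $1$, so the training error is at most the final value of $\bar\omega$. If the algorithm returns in Step 1, this value is below $\beta$. In Step 2 we have $\bar\omega\ge\beta$, so $\nu$ is at most $1/\beta$ times the empirical distribution, and $\sigma_{B+1}(\nu)\le1/(BM^8)$. The exceptions have $\nu$-mass at most $\hat\eta/\bar\omega$. By Theorem~\ref{thm:structure} and a union bound over the rounds, with probability $0.99$ the algorithm returns in Step 2 only if $\hat\eta/\bar\omega>L/B$, that is, only if $\bar\omega<\hat\eta B/L$.
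\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C$ large, \eqref{eq:spectral} gives $\sigma_{B+1}(\DD)\le\beta/(2BM^8)$. The empirical and the true second moment matrices have expected squared Frobenius distance at most $1/m$. Recall also that $M^8\le B$. So, for $m=\poly(B,d,1/\epsilon)$, each of the following holds with probability $0.99$.
\begin{itemize}
\item The empirical distribution has $\sigma_{B+1}\le\beta/(BM^8)$, by Weyl's inequality.
\item A fixed near-optimal $\ww$ has $\hat\eta\le\opt_B(\DD)+\epsilon L/(3B)$.
\item Every classifier in the class of Lemma~\ref{lem:boost} has true error within $\epsilon/3$ of its training error.
\end{itemize}
The error bound now follows from Lemma~\ref{lem:boost}, and the time bound from Theorem~\ref{thm:structure}.
\end{proof}

\subsection{Consequences for Halfspaces}
From now on $B$ is sufficiently large. The choice $L=\lceil\Lambda(B)\rceil$ satisfies \eqref{eq:range} and has $\exp(C\ln^5L)=\poly(B)$. Table~\ref{tab:ratios} compares the resulting ratio with earlier ones.

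\begin{corollary}\label{cor:dim}
Let $n=\max\{B,d\}$. There is a learner that runs in time $\poly(n,1/\epsilon)$ and has approximation ratio $n/\Lambda(n)$ for every distribution on $\ball^d\times\{\pm1\}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $n$ in place of $B$. We have $\sigma_{n+1}=0$ and $\opt_n\le\opt_B$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Approximation ratios in polynomial time, for arbitrary distributions. Here $n=\max\{B,d\}$.}\label{tab:ratios}
\smallskip
\begin{tabular}{lc}
\toprule
Method & Ratio\\
\midrule
Hinge loss & $O(B)$\\
\citet{long2011}; \citet{birnbaum2012} & $B/\poly\log(B)$\\
\citet{kearns1993} & $O(d/\log d)$\\
BoostScreen & $n/\exp((\ln n)^{1/5})$\\
\bottomrule
\end{tabular}
\end{table}

The case $B=\Theta(d)$ includes majority votes and, more generally, halfspaces with bounded integer weights. Indeed, let $f(\mathbf z)=\sign(\inner{\mathbf a,\mathbf z}-t)$ on $\{\pm1\}^n$, where the weights are integers of magnitude at most $q$. We may take $t$ to be a half-integer with $|t|\le2nq$. Put
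\[
\xx=(\mathbf z,\sqrt n)/\sqrt{2n},\qquad \ww=2\sqrt{2n}\,(\mathbf a,-t/\sqrt n).
\]
Then $f(\mathbf z)\inner{\ww,\xx}\ge1$ and $\|\ww\|\le7nq$. For constant $q$, this class is therefore agnostically learnable in polynomial time with ratio $O(n/\Lambda(n))$, under every distribution on the cube.

The next corollary places no restriction on the dimension, or on moments beyond the second.

\begin{corollary}\label{cor:cond}
Let $\rho=\Lambda(B)^{1/4}$. Suppose that the non-zero eigenvalues $\sigma_j(\DD)$ are within a factor $\rho$ of each other, and that $\opt_B(\DD)\le\rho/B$. Then a classifier with error at most $1/4$ can be found, with probability $0.9$, in time $\poly(B,d)$.
\end{corollary}
\begin{proof}
Let $\tau=1/(6400\rho B)$ and $B'=\lceil\rho/\tau\rceil$. Run BoostScreen with $B'$, $L=\lceil\Lambda(B')\rceil$ and $\beta=1/20$.

If $\sigma_1(\DD)\ge\tau$, there are at most $\rho/\tau$ non-zero eigenvalues, so $\sigma_{B'+1}(\DD)=0$. Since $L\ge\rho^4$, Theorem~\ref{thm:main} bounds the error by $6401/\rho+3/20\le1/4$.

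Suppose instead that $\sigma_1(\DD)<\tau$. With probability $0.99$, a sample of polynomial size has $\sigma_1\le2\tau$ and has at most a $2\rho/B$ fraction of exceptions to a fixed near-optimal $\ww$ of norm at most $B$. Let $v=\inner{\ww,\cdot}$. Every $\nu$ in Step 2 then gives the exceptions mass $\eta'\le40\rho/B$, and has $\E_\nu v^2\le40B^2\tau$. Hence
\[
\E_\nu[yv]\ge1-\eta'-\sqrt{\eta'\,\E_\nu v^2}\ge1/4 .
\]
The constant gate therefore succeeds in every round. So the training error is below $1/20$, and the VC bound in Lemma~\ref{lem:boost} completes the proof.
\end{proof}

\subsection{Consequences for Rules-First Classifiers}
A learner that tolerates more exceptions needs to collect fewer rules. We combine BoostScreen with the greedy rule selection of \citet{cohen2019}.

\begin{corollary}\label{cor:rules}
Consider $(k,B)$-realizable distributions on $\ball^d\times\{\pm1\}$ whose vector $\ww$ is supported on a given set of at most $B$ coordinates. The rules may be any $k$ of the $d$ features. These distributions can be learned to error $1/4$ in polynomial time from
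\[
m_0=O\Big(\frac{kB\log(d+1)}{\Lambda(B)}+\poly(B)\Big)
\]
examples, and to error $\epsilon$ from $\tilde O(m_0/\epsilon)$ examples.
\end{corollary}
\begin{proof}
Let $L=\lceil\Lambda(B)\rceil$ and $\eta=L/B$, and draw $m_0$ examples. A feature \emph{covers} the examples on which it is positive, and is \emph{consistent} if they all have label $1$. While a consistent feature covers more than $\eta m_0/(10k)$ of the remaining examples, select it and remove those examples. At most $10k/\eta$ features are selected.

Each true rule is consistent, so at most $\eta m_0/10$ of the remaining examples are exceptions to $\ww$. Run BoostScreen with $\beta=1/10$ on the remaining examples, restricted to the given coordinates. Here $\sigma_{B+1}=0$, so by Lemma~\ref{lem:boost} it makes at most $m_0/10$ mistakes. Predict $1$ if a selected feature is positive, and use the output of BoostScreen otherwise.

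This classifier has training error at most $1/10$. It lies in a union of at most $(d+1)^{10k/\eta}$ classes of VC dimension $\poly(B)$. For the stated $m_0$, its true error is therefore at most $1/4$ with probability $0.9$. Reweighting preserves the assumptions on the distribution, so boosting \citep{freund1997} gives the bound for error $\epsilon$.
\end{proof}

\subsection{Limitations of the Approach}
\label{sec:limits}
The screen uses $\Theta(\log L)$ levels, and each level may enlarge the tested regions by a factor $\exp(\Theta(\log^2L))$. These regions must cover only a small part of the data. This is the reason for the upper bound on $L$ in \eqref{eq:range}, and so we do not obtain a ratio of $B^{1-\alpha}$ for a fixed $\alpha>0$.

The spectral condition enters only in \eqref{eq:xi}. Outside $\UU$, the weight $W^2$ may be as large as $M^2$. The part of the score that lies outside the top eigenspace must be small enough to survive this amplification. One cannot remove \eqref{eq:spectral} by increasing $B$, because the required increase, $\exp(C\ln^2L)$, exceeds the saving $L$.

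The results are asymptotic and the constants are large. We do not propose BoostScreen as a practical method.

\section{Related Work}
\label{sec:related}
\citet{shalev2010} showed that large-margin halfspaces are agnostically learnable in time $\exp(\tilde O(B))$. \citet{long2011} obtained ratio $O(B/\sqrt{\log B})$ in polynomial time. \citet{birnbaum2012} obtained ratio $B/L$ in time exponential in a power of $L$, and \citet{diakonikolas2019} gave a proper learner with a trade-off of the same kind. These results need no condition on the dimension. \citet{kearns1993} give ratio $O(d/\log d)$ and need no margin. Recently, \citet{esfandiari2027} gave an agnostic learner for arbitrary halfspaces on the cube that runs in time $2^{O(n/\log\log n)}$. Constant ratios are known under strong assumptions on the marginal, such as log-concavity \citep{awasthi2017}. For disjunctions, \citet{awasthi2010} achieve a ratio close to $n^{1/3}$ under every distribution. Like us, they exploit overlaps among the mislabeled examples.

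On the negative side, \citet{daniely2014} proved that efficient kernel methods cannot improve on $B/\poly\log(B)$. Our features depend on the distribution, so their bound does not apply to BoostScreen. Under an assumption on refuting random XOR formulas, \citet{daniely2016} ruled out ratios of the form $2^{\log^{1-\alpha}B}$ for all efficient learners. This is far below the ratio obtained here. \citet{wunderlich2026} showed that the Walsh--Hadamard matrix has no large-margin representation even after a third of its signs are changed. That result concerns a specific matrix and does not give a learning algorithm.

Several of our tools are borrowed. The trimming step is the outlier removal of \citet{blum1998} and \citet{dunagan2004}. Summing the powers of an operator to obtain a weight that it barely increases is the iteration of \citet{rubio1984}. The choice of a level in Lemma~\ref{lem:screen} is a form of region growing \citep{awerbuch1990}. Subsampling at geometric rates, and multiplying one factor per rate, comes from isolation \citep{valiant1986} and from probabilistic polynomials for the OR function \citep{beigel1991,tarui1993}. Smooth boosting was used to tolerate noise by \citet{servedio2003}. To our knowledge, the bound on the number of profiles in Lemma~\ref{lem:profiles}, and its use to build a screen, are new.

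\section{Summary}
We gave a polynomial-time learner for noisy halfspaces with ratio $n/\exp((\ln n)^{1/5})$, where $n$ bounds both the norm and the dimension. The same algorithm raises the tolerable noise rate for well-conditioned distributions in any dimension. It also lowers the sample complexity of efficient rules-first learning when the linear part has dimension at most $B$.

Two questions remain open. The first is whether the same saving is possible without condition \eqref{eq:spectral}. The second is whether a polynomial-time learner can save a fixed power of $B$.

\end{document}
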